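\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ba}{\bar\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}

\title{Second-Price Pacing Equilibria with Few Goods:\\ A Faster Algorithm and the Exact Exponent for Listing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact second-price pacing equilibria (SPPEs) in markets with $n$ buyers and a fixed number $c$ of goods. The best previous running time is about $n^{2c+2.37}$. We give a deterministic, strongly polynomial algorithm that uses $\Ot(n^{\max\{1,c-3\}})$ arithmetic operations, which is nearly linear for up to four goods. In the same time it finds an equilibrium of maximum revenue and lists the highest-bid vectors of all equilibria as a union of polytopes. For this listing problem, we prove unconditionally that the exponent $c-3$ is optimal for every $c\ge4$. For finding a single equilibrium, we rule out time $2^{\mathrm{poly}(c)}|G|^{O(c^{1-\delta})}$ on games of size $|G|$, assuming that two-dimensional Sperner requires nearly exponential time. Finally, we extend polynomial-time solvability to markets in which every positive valuation involves one of a constant number of goods or buyers.
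\end{abstract}

\section{Introduction}
An advertiser on an online platform pays for many auctions out of one budget. Platforms commonly enforce this budget by \emph{pacing}: buyer $i$ receives a multiplier $\alpha_i\in[0,1]$ and bids $\alpha_iv_{ij}$ on each good $j$. If the goods are sold at second price, all budgets are respected, and only buyers who exhaust their budgets are paced, the outcome is a \emph{second-price pacing equilibrium} (SPPE). \citet{cksm} introduced this notion and proved that an SPPE always exists.

Finding one is PPAD-complete \citep{ckk}, so efficient algorithms have to exploit the structure of the market. \citet{yan} gave a polynomial-time algorithm for a constant number of buyers. \citet{huang} did the same for a constant number $c$ of goods, with a stated running time of $O^*(n^{2c+\omega})$ for $n$ buyers, where $\omega\approx2.37$. To our knowledge this is the best bound known. It exceeds $n^{10}$ for four goods, which leads us to ask: \emph{how must the exponent depend on the number of goods?}

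For a game $G$, let $\Lambda(G)\subseteq\mathbb R^c$ be the set of highest-bid vectors of its SPPEs. Such a vector determines all the multipliers \citep{huang}. The notation $\Ot$ hides a constant and a power of $\log n$, both depending only on $c$.

\begin{theorem}\label{thm:main}
For every fixed $c$, a deterministic, strongly polynomial algorithm computes an exact SPPE of any game $G$ with $n$ buyers and $c$ goods in $\Ot(n^{\max\{1,c-3\}})$ arithmetic operations and comparisons. Within the same bound, it finds an SPPE of maximum revenue and lists $O(n^{\max\{1,c-3\}})$ polytopes whose union is $\Lambda(G)$.
\end{theorem}

The length of this list is optimal, so the time to produce it is optimal up to logarithmic factors.

\begin{theorem}\label{thm:count}
For every fixed $c\ge4$ and all large $n$, there is a game $G$ with $c$ goods and at most $n$ buyers such that writing $\Lambda(G)$ as a union of convex sets requires $\Omega(n^{c-3})$ sets.
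\end{theorem}

Theorem~\ref{thm:count} does not apply to algorithms that return only one equilibrium. For those we prove a weaker, conditional bound. Write $|G|$ for the encoding length of $G$.

\begin{theorem}\label{thm:hard}
Let $A\ge1$ and $0<\delta<1$ be constants. Suppose that one algorithm finds an SPPE of every game $G$ in time $2^{O(c^A)}|G|^{O(c^{1-\delta})}$, where $c$ is the number of goods. Then two-dimensional Sperner instances given by circuits with $S$ gates can be solved in time $2^{O(S^{1-\delta/(2A)})}$.
\end{theorem}

Section~\ref{sec:ext} gives a polynomial-time algorithm for a class of markets that contains both the few-goods and the few-buyers classes.

\subsection{Related Works}
In general markets, maximizing revenue over SPPEs is NP-hard \citep{cksm}. The PPAD-hardness of \citet{ckk} was extended to constant approximations by \citet{chenli} and sharpened by \citet{liu}. First-price pacing equilibria, in contrast, solve a convex program of Eisenberg--Gale type \citep{fppe}, whose dual we use as a subroutine. Cell decompositions for markets with few goods go back to \citet{dk}, and were recently applied to position auctions by \citet{gsp}. A recent algorithm for VCG auctions with few slots also restricts attention to a few top-ranked bidders \citep{vcg}, although it selects them once and we select them in each cell.

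Our algorithm uses range trees \citep{bentley}, together with parametric and multidimensional search \citep{meg79,meg84}. Our lower bounds pass signals through second prices, as \citet{ckk} do. The counter behind Theorem~\ref{thm:count} is in the spirit of the nested flow networks of \citet{zadeh}. Theorem~\ref{thm:hard} uses the averaging method of \citet{dgp} and \citet{cdt}, and packs many bits into one number as in \citet{dfs}. The assumption that Sperner has no $2^{S^{1-\Omega(1)}}$-time algorithm is a weak variant of the exponential time hypothesis for PPAD \citep{bpr}. The recently announced subexponential algorithms for 3-SAT save only a polylogarithmic factor in the exponent \citep[see][]{kundu}, and do not contradict it.

\paragraph{Comparison with \citet{huang}.}
We take from that paper the use of highest bids as coordinates, the ratio hyperplanes, and the linearization by payment variables. Its algorithm visits $O(n^c)$ cells, tries $O(n^c)$ tuples of second-price witnesses in each, and solves a linear program with $O(n)$ variables per tuple. Our work differs in three respects.
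\begin{itemize}
\item \textbf{Dimension of the search.} We use coordinates only for goods whose highest bid is tied. If at least three goods are untied, this leaves $O(n^{c-3})$ cells. If fewer are untied, the market is close to a first-price market, and monotonicity removes the extra dimensions.
\item \textbf{Work per cell.} In each cell, all sole winners and second prices can be read from a shortlist of constant size. The other buyers merge into constantly many classes, and the cell is solved in polylogarithmic time.
\item \textbf{Optimality.} We construct markets whose equilibria run through the states of a counter with $c-3$ digits in base $\Theta(n)$. This matches the number of cells that we visit.
\end{itemize}

\section{Preliminaries}
\subsection{Second-Price Pacing Games}
A game has $n$ buyers and $m$ goods, with rational values $v_{ij}\ge0$ and budgets $B_i>0$. Until Section~\ref{sec:ext} we have $m=c$. For a set $N$ of buyers, $B(N)$ is its total budget. Given $\alpha\in[0,1]^n$, let $h_j$ and $p_j$ be the largest and second-largest of the bids $\alpha_iv_{ij}$, counted with multiplicity. Buyer $i$ is \emph{paced} if $\alpha_i<1$.

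\begin{definition}[Pacing Equilibrium]\label{def:pe}
Let $\alpha\in[0,1]^n$, and let $x\ge0$ satisfy $\sum_ix_{ij}\le1$ for every $j$. The pair $(\alpha,x)$ is an SPPE if
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $x_{ij}>0$ only when $\alpha_iv_{ij}=h_j$;
\item $\sum_ix_{ij}=1$ whenever $h_j>0$;
\item $\sum_jx_{ij}p_j\le B_i$ for every $i$;
\item equality holds in (c) for every paced buyer.
\end{enumerate}
\end{definition}

\begin{theorem}[\citealp{cksm}]\label{thm:exist}
Every game has an SPPE.
\end{theorem}

The revenue of an SPPE is $\sum_jp_j$. We assume $n\ge2$ and delete the goods that nobody values. In this section and the next, $c$ is a constant and time counts arithmetic operations and comparisons.

\subsection{Model Setup and the Space of Tied Prices}
Fix a set $T$ of goods. Put $t=|T|$, $U=[c]\setminus T$ and $T_0=T\cup\{0\}$. The index $0$ stands for unspent money, with $v_{i0}=1$ for all $i$. A \emph{price vector} is a vector $\lambda\in\mathbb R_{>0}^T$, extended by $\lambda_0=1$. The \emph{cap} of buyer $i$ is
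\[
\ba_i(\lambda)=\min\{\lambda_k/v_{ik}: k\in T_0,\ v_{ik}>0\},
\]
and its \emph{demand set} $D_i(\lambda)\subseteq T_0$ consists of the indices attaining the minimum. For nonempty $D\subseteq T_0$, define the \emph{class} $N_D(\lambda)=\{i:D_i(\lambda)=D\}$. Let $\pi_j(\lambda)$ be the second-largest of the numbers $\ba_i(\lambda)v_{ij}$. Both $\ba_i$ and $\pi_j$ are nondecreasing in $\lambda$.

A \emph{spending} at $\lambda$ divides each budget $B_i$ among the elements of $D_i(\lambda)$. Its \emph{excess} $e_k$ at $k\in T$ is the money placed on $k$ minus $\lambda_k$. It \emph{clears} $k$ if $e_k=0$.

In an SPPE, a good is \emph{tied} if it has at least two highest bidders. An untied good $j$ has a \emph{sole winner} $w_j$. Let $v_{\min}$ and $v_{\max}$ be the smallest and largest positive values, and put
\[
\rho=\min\Big\{1,\ \frac{\min_iB_i}{m\,v_{\max}}\Big\},\qquad Q=[\rho v_{\min}/2,\ 2v_{\max}]^T .
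\]

\begin{lemma}\label{lem:struct}
Consider an SPPE whose set of tied goods is $T$. Let $\lambda=(h_k)_{k\in T}$, and let $W$ be the set of sole winners.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The vector $\lambda$ lies in the interior of $Q$.
\item We have $\alpha_i\le\ba_i(\lambda)$, with equality if $i\notin W$. Buyer $i$ receives part of $k\in T$ only if $k\in D_i(\lambda)$, and has money left only if $0\in D_i(\lambda)$.
\item For any choice of $s(w)\in D_w(\lambda)$ for $w\in W$, some spending at $\lambda$ has $e_k=\sum_{j\in U:\,s(w_j)=k}p_j$ for all $k\in T$.
\end{enumerate}
\end{lemma}
\begin{proof}
A paced buyer pays $B_i\le m\alpha_iv_{\max}$. Hence all multipliers are at least $\rho$, which gives (i).

The bound in (ii) restates $\alpha_i\le1$ and $\alpha_iv_{ik}\le\lambda_k$. If $i$ receives part of $k\in T$, then $\alpha_i=\lambda_k/v_{ik}$, so $\alpha_i=\ba_i$ and $k\in D_i$. If $i$ has money left, then $\alpha_i=1$, so $\alpha_i=\ba_i$ and $0\in D_i$. One of these cases applies to every $i\notin W$.

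For (iii), keep all payments for tied goods, place unspent money on $0$, and place the payment for $j\in U$ on $s(w_j)$. The actual payments for a tied good $k$ sum to $\lambda_k$.
\end{proof}

\paragraph{Partitioning the price space.}
For $j<k$ in $T_0$, let $\Theta_{jk}$ be the sorted set of ratios $v_{ik}/v_{ij}$ over the buyers for whom both values are positive. Add to $\Theta_{0k}$ the two endpoints defining $Q$. The $O(n)$ hyperplanes $\lambda_k=\theta\lambda_j$, for $\theta\in\Theta_{jk}$, partition the price vectors into relatively open \emph{cells} of all dimensions. They remain hyperplanes in logarithmic coordinates. Demand sets, and hence classes, are constant on each cell.

Number consecutively the points and open intervals into which $\Theta_{jk}$ cuts $(0,\infty)$. The \emph{address} of a cell records the position of $\lambda_k/\lambda_j$ for every pair $j<k$. It describes the cell by $O(1)$ linear constraints, and it can be found from a point of the cell by binary search. If one cell lies in the closure of another, their addresses differ by at most one in each entry.

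The \emph{neighborhood} of a point consists of the cells in $Q$ whose addresses differ from that of the point by at most two in each entry. It has $O(1)$ cells and can be listed in $\Ot(1)$ time.

\section{Proof of Theorem~\ref{thm:main}}
We state the algorithm, show how to solve a single cell, and then show that few cells need to be solved.

\subsection{Our Algorithm}
\begin{algorithm}[H]
\caption{Listing the pacing equilibria of a game with $c$ goods.}\label{alg}
\begin{algorithmic}[1]
\FOR{each $T\subseteq[c]$, with $U=[c]\setminus T$}
\STATE Sort the sets $\Theta_{jk}$ and build the data structure of Lemma~\ref{lem:summary}.
\IF{$|U|\ge3$ or $|T|\le1$}
\STATE Let $\mathcal F$ contain all cells in $Q$.
\ELSIF{$|U|=2$}
\STATE Obtain $\mathcal F$ by applying Lemma~\ref{lem:mono} to each test of Lemma~\ref{lem:two}.
\ELSE
\STATE Obtain $\mathcal F$ from Lemma~\ref{lem:one}.
\ENDIF
\STATE For each $F\in\mathcal F$, output the feasible systems of Lemma~\ref{lem:lp}.
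\ENDFOR
\STATE Maximize $\sum_jp_j$ over each system, and recover an SPPE from the best solution.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of Our Algorithm}
\paragraph{Shortlists.}
Fix a cell $F$ and a class $N_D$, and let $k=\min D$. A member $i$ who uses its cap bids $\lambda_kv_{ij}/v_{ik}$ on good $j$. We therefore \emph{rank the class for $j$} by decreasing $v_{ij}/v_{ik}$, breaking ties by index. The \emph{summary} of $F$ records the total budget of each class, and the first $c+2$ members of its ranking for each $j\in[c]$ (all members, if there are fewer). The recorded buyers form the \emph{shortlist} $\cS$, and $2\le|\cS|=O(1)$.

\begin{lemma}\label{lem:summary}
After $\Ot(n)$ preprocessing, the summary of any cell can be computed from its address in $\Ot(1)$ time.
\end{lemma}
\begin{proof}
For each $k\in T_0$, represent every buyer with $v_{ik}>0$ by the point $(v_{il}/v_{ik})_{l\in T_0\setminus\{k\}}$. If $k=\min D$, such a buyer belongs to $N_D$ exactly when coordinate $l$ equals $\lambda_l/\lambda_k$ for $l\in D\setminus\{k\}$ and is smaller for $l\notin D$. This is an orthogonal range determined by the address. A range tree \citep{bentley} stores subsets of total size $\Ot(n)$, takes $\Ot(n)$ time to build, and splits any such range into $\Ot(1)$ disjoint stored subsets in $\Ot(1)$ time. We keep the total budget and the first $c+2$ members of each ranking for every stored subset, and merge these records at query time.
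\end{proof}

The shortlist has the following property.
\begin{quote}
$(\ast)$ Suppose that $\lambda$ lies in the closure $\overline F$, no multiplier exceeds its cap, and at most $c$ are below their caps. Then for every $i\notin\cS$ and every good $j$, two buyers in $\cS$ bid at least as much as $i$ on $j$.
\end{quote}
Indeed, $c+2$ listed members of the class of $i$ precede it in the ranking for $j$, and at least two of them use their caps. The formula for the cap extends to $\overline F$ by continuity. Under the hypotheses of $(\ast)$, therefore, $\cS$ contains every sole winner and determines every $h_j$ and $p_j$.

\paragraph{Linear system.}
A \emph{pattern} consists of sets $W,E\subseteq\cS$ with $|W|\le c$ and, for each good $j$, a set $H_j\subseteq\cS$, a buyer $w_j\in H_j$ and a buyer $r_j\in\cS\setminus\{w_j\}$. There are $O(1)$ patterns. For each one, we use nonnegative variables $h_j$, $p_j$, $\alpha_i$ $(i\in\cS)$, $y_{ij}$ $(i\in H_j)$ and $y_{Dk}$ $(k\in D\subseteq T_0)$. Writing $\lambda=(h_k)_{k\in T}$, we impose
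\begin{equation}\label{eq:lp}
\begin{cases}
\lambda\in\overline F,\\
\alpha_i\le\ba_i(\lambda)& i\in\cS,\text{ with equality if }i\notin W,\\
\alpha_i=1& i\in E,\\
\alpha_iv_{ij}\le h_j& i\in\cS,\ j\in[c],\text{ with equality if }i\in H_j,\\
\alpha_iv_{ij}\le p_j& i\in\cS\setminus\{w_j\},\ j\in[c],\text{ with equality if }i=r_j,\\
\sum_{i\in H_j}y_{ij}+\sum_{D\ni j}y_{Dj}=p_j& j\in[c],\\
\sum_{j:\,i\in H_j}y_{ij}\le B_i& i\in\cS,\text{ with equality if }i\notin E,\\
\sum_{k\in D}y_{Dk}=B(N_D\setminus\cS)& \emptyset\ne D\subseteq T_0.
\end{cases}
\end{equation}
Caps are affine on $\overline F$, so for $F\subseteq Q$ this is a bounded linear system of constant size.

\begin{lemma}\label{lem:lp}
Let $F\subseteq Q$ be a cell. Every solution of a system \eqref{eq:lp} yields, in $O(n)$ time, an SPPE with highest bids $h$ and prices $p$. Conversely, every SPPE with tied set $T$ and $(h_k)_{k\in T}\in F$ gives a solution with the same $h$ and $p$ for some pattern.
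\end{lemma}
\begin{proof}
Given a solution, let each $i\in N_D\setminus\cS$ use its cap, and set $y_{ik}=y_{Dk}B_i/B(N_D\setminus\cS)$ for $k\in D$. Payments not yet defined are zero. By $(\ast)$, the two highest bids on $j$ are $h_j$ and $p_j$. Put $x_{ij}=y_{ij}/p_j$ if $p_j>0$, and give $j$ to $w_j$ otherwise. An unlisted member of $N_D$ bids $h_k$ on each good $k\in D$, so (a) holds. The sixth line of \eqref{eq:lp} gives (b). Listed buyers satisfy (c) and (d) by the third and seventh lines. An unlisted buyer spends its whole budget unless $0\in D$, and in that case it spends at most its budget and has multiplier $1$.

Conversely, $(\ast)$ applies to the given SPPE by Lemma~\ref{lem:struct}(ii). Let $W$ be its set of sole winners, $E$ its unpaced listed buyers, and $H_j$ its listed highest bidders on $j$. Choose $w_j\in H_j$, and let $r_j$ be a highest bidder on $j$ in $\cS\setminus\{w_j\}$. Take the actual payments for $y_{ij}$. Take for $y_{Dk}$ the total payment of $N_D\setminus\cS$ for $k$, or its unspent money if $k=0$. By Lemma~\ref{lem:struct}(ii), these amounts account for all of $B(N_D\setminus\cS)$, and \eqref{eq:lp} holds.
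\end{proof}

\paragraph{Two untied goods.}
Here the price space has dimension $c-2$, and we must save one dimension. For $g\in T_0$, call a true-or-false test $P$ on price vectors \emph{$g$-monotone} if it stays true when all the ratios $\lambda_k/\lambda_g$, $k\in T_0$, weakly increase. An interior point of $Q$ is \emph{critical} for $P$ if $P$ is false there but true at arbitrarily close points.

\begin{lemma}\label{lem:mono}
Let $t\ge2$, and let $P$ be a $g$-monotone test that can be evaluated in $\Ot(1)$ time. In $\Ot(n^{t-1})$ time we can list $O(n^{t-1})$ cells in $Q$ that contain all critical points of $P$.
\end{lemma}
\begin{proof}
Use the coordinates $\xi_k=\log(\lambda_k/\lambda_g)$, so that $\xi_g=0$. A line of the arrangement is the intersection of $t-1$ hyperplanes whose index pairs form a forest on $T_0$ with two trees. There are $O(n^{t-1})$ lines. Along a line, the coordinates in the tree containing $g$ are constant and the others increase together. Hence $P$ changes at most once, from false to true. The vertices on the line come from $O(1)$ sorted sets $\Theta_{jk}$, so binary search finds the first vertex at which $P$ is true, if there is one. We output the neighborhood of that vertex.

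Let $\lambda\in F$ be critical. Choose $\lambda'$ with $P(\lambda')$ true, so close to $\lambda$ that its cell $F'$ lies in $Q$ and $F\subseteq\overline{F'}$. The polytope $\overline{F'}$ is defined by bounds on differences $\xi_k-\xi_j$, so it is closed under coordinatewise minima and maxima. It therefore has a least and a greatest point, and both are vertices. The test is false at the least point, which is below $\lambda$. It is true at the greatest point, which is above $\lambda'$.

The graph of a polytope is connected, so some edge of $\overline{F'}$ has one false and one true endpoint. These are consecutive vertices on a line, and the true one is the vertex found for that line. This vertex and $F$ both lie in $\overline{F'}$, so $F$ is in its neighborhood.
\end{proof}

Write $N_g=N_{\{g\}}$. For $g\in T$ and $j\in U$, let $N_g^{j}$ be $N_g$ without the first member of its ranking for $j$, and let it be empty if $N_g$ is. Define the tests
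\begin{align*}
P_g:&\quad B(N_g(\lambda))>\lambda_g,\\
P_{g,j}:&\quad B(N_g^{j}(\lambda))>\lambda_g,\\
P_0:&\quad B(N_0(\lambda))+\sum_{k\in T}\lambda_k+\sum_{j\in U}\pi_j(\lambda)>B([n]).
\end{align*}
Each can be evaluated in $\Ot(1)$ time from a summary.

\begin{lemma}\label{lem:two}
The tests $P_g$ and $P_{g,j}$ are $g$-monotone, and $P_0$ is $0$-monotone. If $|U|=2$ and $t\ge2$, then for every SPPE with tied set $T$, the vector $\lambda=(h_k)_{k\in T}$ is critical for one of these tests.
\end{lemma}
\begin{proof}
When all ratios $\lambda_k/\lambda_g$ weakly increase, $N_g$ can only grow. So can $N_g^j$, since a member who is not first cannot become first. If $g\in T$, then $\lambda_g$ weakly decreases, because $\lambda_0=1$. If $g=0$, then all $\lambda_k$ and $\pi_j$ weakly increase. This proves monotonicity.

Now fix the SPPE and put $N_g^+=\{i:g\in D_i(\lambda)\}$. A \emph{$g$-step} multiplies all ratios $\lambda_k/\lambda_g$, $k\ne g$, by a factor slightly above $1$. After a small enough $g$-step, the class with demand set $\{g\}$ is exactly $N_g^+$.

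\emph{Case 1: the choices $s(w)$ in Lemma~\ref{lem:struct}(iii) can avoid some $g\in T$.} Then some spending clears $g$, so $B(N_g)\le\lambda_g\le B(N_g^+)$. Thus $P_g$ is false at $\lambda$. It is true after a $g$-step, which strictly lowers $\lambda_g$.

If Case 1 fails, then $t=2$, there are two distinct sole winners, and their demand sets are the two singletons in $T$. Assume this from now on.

\emph{Case 2: some sole winner $w=w_j$ is below its cap.} Let $D_w=\{g\}$. Buyer $w$ bids less than $\lambda_g$ on $g$ and receives none of it. No other member of $N_g^+$ is a sole winner. By Lemma~\ref{lem:struct}(ii),
\[
B(N_g\setminus\{w\})\le\lambda_g\le B(N_g^+\setminus\{w\}).
\]
The other members of $N_g^+$ use their caps and still lose $j$ to $w$. So $w$ ranks first for $j$ in both $N_g$ and $N_g^+$. Hence $P_{g,j}$ is false at $\lambda$ and true after a $g$-step.

\emph{Case 3: all buyers use their caps.} Then $p_j=\pi_j(\lambda)$ for $j\in U$. Members of $N_0$ are not sole winners and buy nothing, while only members of $N_0^+$ can have money left. Therefore
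\[
B(N_0)\le B([n])-\sum_{k\in T}\lambda_k-\sum_{j\in U}\pi_j(\lambda)\le B(N_0^+).
\]
So $P_0$ is false at $\lambda$. It is true after a $0$-step, which strictly raises every price in $T$.
\end{proof}

\paragraph{At most one untied good.}
In this case we locate the relevant cells directly. With $\xi_k=\log\lambda_k$, consider the dual Eisenberg--Gale objective
\[
\Phi(\xi)=\sum_{k\in T}e^{\xi_k}+\sum_iB_i\max_{k\in T_0:\,v_{ik}>0}(\log v_{ik}-\xi_k).
\]
It is strictly convex. It is also coercive, since each maximum is nonnegative and every good is valued by someone. Its subgradients are exactly the vectors $-e$, where $e$ is the excess vector of a spending. Its derivative in a direction $d$ with $d_0=0$ is
\begin{equation}\label{eq:der}
\sum_{k\in T}\lambda_kd_k-\sum_DB(N_D(\lambda))\min_{k\in D}d_k .
\end{equation}
Let $\lambda^\circ$ be the price vector minimizing $\Phi$. It is the unique one at which some spending clears all of $T$. For $s\in T$ and $\tau>0$, let $\lambda^s(\tau)$ be the minimizer subject to $\lambda_s=\tau$. It is the unique price vector with $\lambda_s=\tau$ at which some spending clears $T\setminus\{s\}$.

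\begin{lemma}\label{lem:convex}
The vectors $\lambda^\circ$ and $\lambda^s(\tau)$, with their addresses, can be computed in $\Ot(1)$ time after preprocessing. Every branch of the second computation that depends on $\tau$ tests the sign of an affine function of $\tau$.
\end{lemma}
\begin{proof}
A \emph{flat} is given by a forest on $T_0$ with a prescribed price ratio on each edge. We minimize $\Phi$ over a flat recursively. If there is only one tree, the flat is a point.

Otherwise, for each pair $j<k$ in different trees, we locate the minimizer's ratio $\lambda_k/\lambda_j$ in $\Theta_{jk}$ by binary search. To probe $\theta$, add the edge $\lambda_k=\theta\lambda_j$ and compute the minimizer $\mu$ over the smaller flat. Evaluate \eqref{eq:der} at $\mu$ in the directions $\pm\mathbf 1_Z$, where $Z$ is a union of trees of the original forest and $0\notin Z$. The derivative is linear on each cone in which the order of $(d_k)_{k\in T_0}$ is fixed, and within the flat these cones are generated by the tested directions. So if no value is negative, we return $\mu$.

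If some value is negative, that direction leaves the probed hyperplane, and the minimizer lies strictly on the side it enters. Otherwise convexity would give a point of the smaller flat that is better than $\mu$. The binary search can therefore continue.

Suppose that no probe returns the minimizer. Then we know its address, and it lies on no hyperplane joining different trees. Each demand set is thus contained in one tree. Prices in the tree containing $0$ are already fixed. In any other tree, \eqref{eq:der} shows that the prices sum to the total budget of the buyers whose demand sets lie in that tree. This determines the minimizer.

The recursion has depth at most $t$, and each call makes $O(\log n)$ further calls and summary queries. For $\lambda^\circ$ we start from the empty forest. For $\lambda^s(\tau)$ we start from the edge $\lambda_s=\tau\lambda_0$. On each branch of that computation, every price is a constant or a constant times $\tau$. Hence \eqref{eq:der} and the comparisons $\lambda_k-\theta\lambda_j$ are affine in $\tau$.
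\end{proof}

\begin{lemma}\label{lem:one}
If $|U|\le1$, then in $\Ot(1)$ time after preprocessing we can list $O(1)$ cells in $Q$ that contain $(h_k)_{k\in T}$ for every SPPE with tied set $T$.
\end{lemma}
\begin{proof}
Consider such an SPPE and its vector $\lambda$. If $U=\emptyset$, or if the sole winner has $0$ in its demand set, then $\lambda=\lambda^\circ$ by Lemma~\ref{lem:struct}(iii). We list the cell of $\lambda^\circ$.

Otherwise let $U=\{j\}$, and let $s\in T$ be demanded by $w_j$. All other buyers use their caps, so $p_j=\pi_j(\lambda)$. By Lemma~\ref{lem:struct}(iii), $\lambda=\lambda^s(\tau^*)$ for some $\tau^*$, and some spending that clears $T\setminus\{s\}$ satisfies
\begin{equation}\label{eq:root}
e_s-\pi_j(\lambda)=0 .
\end{equation}

Take any price vectors $\mu,\mu'$ and spendings at them, with excesses $e,e'$. Suppose that $Z=\{k:\mu'_k>\mu_k\}$ is nonempty. A buyer who demands an element of $Z$ at $\mu'$ demands only elements of $Z$ at $\mu$. So $Z$ receives no more money at $\mu'$, and $\sum_{k\in Z}e'_k<\sum_{k\in Z}e_k$. If both spendings clear $T\setminus\{s\}$, it follows that $s\in Z$ and $e'_s<e_s$.

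Apply this in both directions to $\lambda^s(\tau)$ and $\lambda^s(\tau')$, where $\tau<\tau'$. We obtain $\lambda^s(\tau)\le\lambda^s(\tau')$ and $e_s'<e_s$. Thus the left side of \eqref{eq:root} strictly decreases with $\tau$, whichever clearing spendings are chosen.

For a given $\tau$, we compute $\lambda^s(\tau)$ and find the range of this left side by two linear programs of constant size, with one variable for each pair $(D,k)$. The range is positive if $\tau<\tau^*$, negative if $\tau>\tau^*$, and contains zero if $\tau=\tau^*$. So we can compare any number with $\tau^*$ in $\Ot(1)$ time.

Now use parametric search \citep{meg79}. Run Lemma~\ref{lem:convex} with $\tau$ symbolic, and decide each sign by comparing the root of the affine function with $\tau^*$. In $\Ot(1)$ time we either find $\tau^*$ or finish with the address of $\lambda^s(\tau^*)$. We do this for each $s\in T$ and discard cells outside $Q$. If \eqref{eq:root} has no solution for some $s$, monotonicity still makes the answers consistent with a nonempty interval of values of $\tau$. The run then ends within the same bound, and its output is harmless by Lemma~\ref{lem:lp}.
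\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Completeness of the enumeration.} Take any SPPE, and consider the iteration for its tied set $T$. By Lemmas~\ref{lem:struct}(i), \ref{lem:mono}, \ref{lem:two} and \ref{lem:one}, the family $\mathcal F$ contains the cell of $(h_k)_{k\in T}$. By Lemma~\ref{lem:lp}, the pairs $(h,p)$ that solve the output systems are exactly those of SPPEs. Their projections to $h$ are therefore polytopes with union $\Lambda(G)$. Some system is feasible by Theorem~\ref{thm:exist}, so the last step returns an SPPE of maximum revenue.

\textbf{Time complexity.} There are $2^c$ sets $T$, each with $\Ot(n)$ preprocessing. Every cell in $Q$ has a vertex in its closure, and there are $O(n^t)$ vertices. Listing their neighborhoods gives all cells in $Q$ in $\Ot(n^t)$ time. The algorithm does this only for $t\le\max\{1,c-3\}$. The second branch lists $O(n^{t-1})=O(n^{c-3})$ cells in $\Ot(n^{c-3})$ time, and the third lists $O(1)$ cells.

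Each cell needs one summary and $O(1)$ linear programs of constant size, which we solve by enumerating bases. Every number computed is obtained by $O(1)$ arithmetic operations from input numbers and sums of budgets. It thus has polynomial length, and the algorithm is strongly polynomial.
\end{proof}

\section{Proofs of Theorems~\ref{thm:count} and~\ref{thm:hard}}
Both lower bounds come from one construction, in which prices simulate a network. A link of the network costs a buyer but no good.

\subsection{Simulating a Network}
A \emph{network} has nodes $0,\dots,K$ and rational data. A \emph{threshold node} $k$ has a constant $\beta_k$ and incoming \emph{links} $e=(j,k)$ with $j<k$. Each link has a weight $u_e>0$ and a threshold $\theta_e$, and parallel links are allowed. A \emph{linear node} $k$ has a constant $\beta_k$ and incoming \emph{arcs} $(j,k)$ with weights $\gamma_{jk}>0$. Arcs may start at any node, but no cycle consists of arcs alone. In a network without linear nodes, node $0$ may instead be an \emph{input node}, which has no condition.

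A vector $z$ is an \emph{$\eps$-solution} if
\begin{align*}
\Big|z_k-\beta_k+\sum_j\gamma_{jk}z_j\Big|&\le\eps&&\text{at each linear node,}\\
\Big|z_k-\beta_k-\sum_{e=(j,k)}u_e\sigma_e\Big|&\le\eps&&\text{at each threshold node,}
\end{align*}
for some $\sigma_e\in[0,1]$ such that $\sigma_e=1$ if $z_j-z_k>\theta_e+\eps$, and $\sigma_e=0$ if $z_j-z_k<\theta_e-\eps$.

Put $M_k=1+|\beta_k|+\sum_{e=(j,k)}u_e$ at threshold nodes, and recursively $M_k=1+|\beta_k|+\sum_j\gamma_{jk}M_j$ at linear nodes. Let $M\ge1$ be any integer that is at least every $M_k$ and every $|\theta_e|$, and at least the number of arcs plus the sum of all weights.

\begin{lemma}\label{lem:sim}
Let $0<\eps\le1$ be rational, and put $\eta=\eps/(10M^2)$. There is a game with a good $g_k$ for each node, a good for each arc, two more goods if there is an input node, and $O(1)$ buyers per node, link and arc, that has the following properties. Write the highest bid on $g_k$ as $\eta^k(1+\eta z_k)$.
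\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item In every SPPE, $z$ is an $\eps$-solution.
\item If there is an input node, every value $z_0\in[-M,M]$ occurs in some SPPE.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $o_{jk}$ be the good of arc $(j,k)$, and let $o,o'$ be the extra goods for an input node. Put $\Gamma_k=\sum_j\gamma_{jk}$. The buyers are listed below, where $V$ is one plus the sum of all budgets. The last three exist only if there is an input node.
\begin{center}\small
\begin{tabular}{lll}
\hline
Buyer & Budget & Positive values\\ \hline
two anchors of a threshold node $k$ & $\eta^k(1+\eta\beta_k)/2$ each & $g_k$: $V$\\
two anchors of any other node $k$ & $\eta^k/4$ each & $g_k$: $V$\\
link $e=(j,k)$ & $\eta^{k+1}u_e$ & $g_k$: $V$;\quad $g_j$: $\eta^{j-k}(1+\eta\theta_e)V$\\
owner of a linear node $k$ & $\eta^k(\frac12+\eta\beta_k+\Gamma_k)$ & $g_k$: $V$;\quad each $o_{jk}$: $8\gamma_{jk}V$\\
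setter of an arc $(j,k)$ & $\eta^{K+2}$ & $g_j$: $V$;\quad $o_{jk}$: $\gamma_{jk}\eta^{k-j}V$\\
I & $1$ & $o$: $1$\\
II & $1$ & $o$: $4$;\quad $o'$: $2$\\
III & $2$ & $g_0$: $V$;\quad $o'$: $8V$\\ \hline
\end{tabular}
\end{center}

(i) Suppose that an anchor bids $V$. Its twin cannot be paced, since it would then win nothing. So the price is at least $V$, which exceeds the total budget. This contradiction shows that both anchors are paced and spend their budgets on $g_k$. Hence $g_k$ is tied, at the price $\eta^k(1+\eta z_k)<V$. Consequently all link buyers, owners and setters are paced and exhaust their budgets.

Call the payments for $g_k$ by setters and by links leaving $k$ \emph{stray}. They total at most $\eta^{k+2}M\le\eta^{k+1}\eps$.

Let $k$ be a threshold node, and let $\sigma_e$ be the fraction of its budget that link $e=(j,k)$ spends on $g_k$. The payments for $g_k$ sum to its price. This gives the required inequality, and also $|z_k|\le M_k$. The link buyer can win only a good that minimizes its ratio of price to value. That ratio is smaller for $g_k$ than for $g_j$ exactly when
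\[
z_j-z_k>\theta_e+\eta\theta_ez_k,
\]
and larger exactly when the inequality is reversed. Since $|\eta\theta_ez_k|\le\eps$, the numbers $\sigma_e$ are admissible.

Treat the linear nodes in a topological order of the arcs, so that $|z_j|\le M_j$ is known for each arc $(j,k)$. The setter of that arc bids at most $\gamma_{jk}\eta^k(1+\eta z_j)$ on $o_{jk}$, with equality if it wins part of $g_j$. This bounds the price of $o_{jk}$. These bounds sum to at most $\eta^k(\Gamma_k+1/10)$, which is less than the owner's budget. So the owner buys part of $g_k$, whose price is at least $\eta^k/2$. It therefore bids at least $4\gamma_{jk}\eta^k$ on $o_{jk}$ and is the sole winner. The setter must then spend on $g_j$, so the price of $o_{jk}$ equals the bound. Adding up the payments for $g_k$ gives
\[
\eta^k(1+\eta z_k)=\eta^k(1+\eta\beta_k+\Gamma_k)-\sum_j\gamma_{jk}\eta^k(1+\eta z_j)+\text{stray payments}.
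\]
This yields the required inequality and $|z_k|\le M_k$.

(ii) Consider only the anchors and link buyers, and fix the price of $g_0$ at $1+\eta z_0$. Minimizing $\Phi$ over the other prices gives a spending that clears $g_1,\dots,g_K$. All prices are below $V$, so nobody demands money. Let these buyers use their caps and make these payments. The anchors make every $g_k$ tied at its price.

The payments for $g_0$ fall short of its price by $y=\frac12+\eta z_0-(\text{stray payments})$, which lies in $(0,1)$. Give buyers I, II and III the multipliers $1$, $(2-y)/2$ and $(1+\eta z_0)/V$. Buyer I is unpaced and wins nothing. Buyer II wins $o$ at price $1$. Buyer III wins $o'$ at price $2-y$, is tied on $g_0$, and pays the missing $y$. This is an SPPE.
\end{proof}

\subsection{A Counter with $c-3$ Digits}
\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $K=c-3$, let $q\ge2$ be an integer, and put $R_k=8(16q)^{K-k}$. Node $0$ is an input node, and nodes $1,\dots,K$ are threshold nodes. For $1\le j\le k\le K$, add links of weight $R_j$ from $j-1$ to $k$, with thresholds
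\[
\begin{cases}
lR_j,\quad l=0,\dots,q-1,&\text{if }j=k<K,\\
(l-\frac12)R_j,\quad l=1,\dots,q-1,&\text{otherwise.}
\end{cases}
\]
Set $\beta_k=-R_k/2$ for $k<K$, and $\beta_K=0$. Apply Lemma~\ref{lem:sim} with $\eps=1/(5K)$ and $M\ge2qR_1$. The game has $K+3=c$ goods and $O(q)$ buyers, so we may take $q=\Theta(n)$.

\textbf{Exact solutions.} Fix digits $a\in\{0,\dots,q-1\}^K$ and $\zeta\in\{0,1\}$. Put $r_k=\sum_{l>k}a_lR_l$ and $X=r_0$. Backward induction gives $r_k\le R_k/16$ for $k\ge1$. Also $X\le qR_1$, and different digit strings give different multiples $X$ of $8$. We claim that
\[
z^*_k=X+r_k+\zeta\quad(0\le k<K),\qquad z^*_K=X
\]
is a $0$-solution.

For $1\le j\le k$, the difference $z^*_{j-1}-z^*_k$ is within $R_j/16+1<R_j/2$ of $a_jR_j$. So a family of links of the second kind contributes exactly $a_jR_j$. This proves the equation at node $K$. For $1\le k<K$ we have $z^*_{k-1}-z^*_k=a_kR_k$. The links of the first kind then contribute $(a_k+\sigma)R_k$, where we may choose any $\sigma\in[0,1]$. As $z^*_k=\sum_{j\le k}a_jR_j+2r_k+\zeta$, the equation at $k$ becomes $(\sigma-\frac12)R_k=2r_k+\zeta$. It can be met because $0\le2r_k+\zeta\le R_k/4$.

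\textbf{Stability.} Every $\eps$-solution $z$ with $z_0=z_0^*$ satisfies $|z_k-z_k^*|\le k\eps$. To see this, assume the bound for smaller indices and suppose that $z_k>z^*_k+k\eps$. Then $z_j-z_k<z_j^*-z_k^*-\eps$ on every link into $k$. If $\sigma^*_e<1$ in the exact solution, this forces $\sigma_e=0$. So $\sigma_e\le\sigma_e^*$ for all these links, and $z_k\le z_k^*+\eps$, a contradiction. The other direction is symmetric. Hence, in every SPPE,
\begin{equation}\label{eq:flat}
z_0\in\{2X,2X+1\}\quad\Longrightarrow\quad|z_K-X|\le1/5 .
\end{equation}

\textbf{Counting.} For each of the $q^K$ values of $X$, Lemma~\ref{lem:sim}(ii) gives a point of $\Lambda(G)$ with $z_0=2X$. Suppose that a convex subset of $\Lambda(G)$ contains the points for $X<X'$. The vector $z$ is an affine function of the highest bids, so \eqref{eq:flat} gives $z_K\ge z_0/2-1/5$ on the segment between them. This segment contains a point with $z_0=2X+1$. There $z_K\ge X+3/10$, which contradicts \eqref{eq:flat}. So at least $q^K=\Omega(n^{c-3})$ convex sets are needed.
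\end{proof}

\subsection{Finding a Single Equilibrium}
An instance of \emph{two-dimensional Sperner} is a Boolean circuit with $S$ gates of fan-in at most two, counting the input bits as gates. It colors $\{0,\dots,N-1\}^2$ with colors $0,1,2$, where $N\ge2$ is a power of two. For $i=1,2$, color $0$ is absent from the side where coordinate $i$ is $0$, and color $i$ is absent from the side where coordinate $i$ is $N-1$. The task is to find a unit square whose corners show all three colors. This problem is PPAD-hard \citep{cd}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $b=\lceil S^{1-1/(2A)}\rceil$. We build a network that handles $b$ gates at a time.

\textbf{Absolute thresholds.} We may design the network as if each link compared $z_j$, instead of $z_j-z_k$, with $\theta_e$. Given such a network, put $\mu=\eps/(2M)$. Multiply $\beta_k$ and the weights of links into $k$ by $\mu^k$, the thresholds of links leaving $j$ by $\mu^j$, and $\gamma_{jk}$ by $\mu^{k-j}$. Let $\hat z$ be a $(\mu^K\eps/2)$-solution of the resulting ordinary network, and put $z_k=\hat z_k/\mu^k$. The node equations hold for $z$ within $\eps/2$, so $|z_k|\le M$. Each link compares $z_j-\mu^{k-j}z_k$ with $\theta_e$, with tolerance at most $\eps/2$. Since $|\mu^{k-j}z_k|\le\eps/2$, the vector $z$ is an $\eps$-solution with absolute thresholds.

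\textbf{Registers.} A \emph{register} is a pair of nodes meant to hold $X$ and $-X$. We use two operations.
\begin{itemize}[itemsep=0pt]
\item An affine combination of $O(1)$ registers needs two linear nodes and $O(1)$ arcs. Either sign of a coefficient is obtained by reading the appropriate node.
\item A sum of step functions of earlier registers needs two threshold nodes and two links per jump. An upward jump at $\theta$ is a link from the node holding $X$, with threshold $\theta$. A downward jump of size $u$ is the constant $-u$ plus a link of weight $u$ from the node holding $-X$, with threshold $-\theta$. The result has error at most $\eps$, provided that each argument is farther from its jumps than its own error plus $\eps$.
\end{itemize}

\textbf{Evaluating the coloring.} Extend the coloring to $[-16N,16N)^2$ by rounding each coordinate down and clamping it to $\{0,\dots,N-1\}$. Start with two registers, whose positive nodes have values $s_1,s_2$. Their negative nodes are linear nodes that negate these values. The positive nodes are defined at the end.

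Consider the twelve samples $(s_1+r/12,\ s_2+r/12)$, for $r=0,\dots,11$. A sample is \emph{good} if both coordinates are at distance at least $1/24$ from the integers. At least ten samples are good. For each sample we do the following.

Add $16N$ to each coordinate, and extract the $O(S/b)$ digits of its integer part in base $2^b$, starting with the most significant. Each digit is a step function of the current remainder, with fewer than $2^b$ jumps, all at integers. The next remainder is an affine combination and has the same fractional part.

A circuit with $O(S)$ gates maps the bits of these digits to three bits indicating the color. Cut a topological order of its gates into blocks of at most $b$ gates. For each block, create a register whose value encodes the at most $2b$ bits entering the block. Each such bit is a function of one digit or of one earlier block's register. So the new register is a sum of step functions, each with at most $4^b$ jumps, placed at half-integers. Obtain registers for the three indicator bits in the same way.

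Finally, apply the unit step at $1/2$ to each indicator to obtain a \emph{flag} $f_{r,\kappa}$ for color $\kappa$. Whether or not the sample is good, the two nodes of a flag lie within $\eps$ of $[0,1]$ and of $[-1,0]$.

\textbf{Closing the loop.} Define $s_i$, for $i=1,2$, by a linear node with target value
\[
N\sum_{r=0}^{11}(f_{r,i}-f_{r,0}).
\]
Flags are threshold nodes, so no cycle consists of arcs alone. Take any $\eps$-solution, for a small enough $\eps=2^{-O(S)}$. The bounds on the flags put all samples in $(-16N,16N)^2$. For a good sample, each digit extraction adds $O(N\eps)$ to the error of the remainder. All errors thus stay below $1/48$, and the flags of the sample are correct within $\eps$.

Let $n_\kappa$ count the good samples of color $\kappa$. At most two samples are not good, so
\[
|s_i/N-(n_i-n_0)|\le2+25\eps<3 .
\]
If $n_i-n_0\ge4$, then $s_i>N$ and no sample has color $i$, a contradiction. If $n_0-n_i\ge4$, then $s_i<-N$ and no sample has color $0$, again a contradiction. Hence $|n_i-n_0|\le3$ for $i=1,2$. A missing color would now give $n_0+n_1+n_2\le9$, so all three colors occur. The rounded and clamped samples lie in one unit square, which solves the instance.

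\textbf{Size.} The network has $O(S/b)$ nodes and arcs and $O(S^24^b)$ links. All numbers, including those in the game of Lemma~\ref{lem:sim}, have $\mathrm{poly}(S)$ bits. Since $b\ge\sqrt S$, the game has $c=O(S^{1/(2A)})$ goods and can be written down in time $2^{O(b)}$. The assumed algorithm solves it in time
\[
2^{O(\sqrt S)}\cdot2^{O(b\,c^{1-\delta})}=2^{O(S^{1-\delta/(2A)})}.\qedhere
\]
\end{proof}

\section{Extension to a Nonconstant Number of Goods}\label{sec:ext}
\citet{huang} observe that goods with identical valuation vectors can be merged. Their argument also applies to proportional vectors, and our running time carries over.

\begin{corollary}
Fix $c$. If the valuation vectors of the $m$ goods are positive multiples of at most $c$ vectors, an SPPE can be computed in $O(nm)+\Ot(n^{\max\{1,c-3\}})$ operations.
\end{corollary}
\begin{proof}
Replace each group of proportional goods by one good whose valuation vector is their sum, and apply Theorem~\ref{thm:main}. Give every original good the allocation of its group. Its bids are a fixed fraction of the bids on the merged good, and these fractions sum to one over the group. Highest bidders and total payments are therefore preserved.
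\end{proof}

Shortlists also handle markets with many buyers and many types of goods. The next theorem contains the polynomial-time results of \citet{huang} and \citet{yan} as the cases $d=0$ and $c=0$.

\begin{theorem}
Fix $c$ and $d$. Suppose that there are $c$ goods and $d$ buyers such that every positive valuation involves one of these goods or one of these buyers. Then an SPPE of maximum revenue can be computed in polynomial time.
\end{theorem}
\begin{proof}
Find such goods and buyers by exhaustive search, and call them \emph{special}. In an SPPE, let $T$ be the set of tied special goods. Let $W$ contain the special buyers and the sole winners of special goods, so that $|W|\le c+d$. Buyers outside $W$ value only special goods. Hence parts (i) and (ii) of Lemma~\ref{lem:struct} hold with the same proofs.

Enumerate $T$ and all cells in $Q$. Shortlist the special buyers and the first $c+d+2$ members of each class in its ranking for each special good. Then $(\ast)$ holds for special goods when up to $c+d$ buyers are below their caps. Enumerate the $O(1)$ patterns for the special goods, allowing $|W|\le c+d$.

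Only special buyers bid positively on the other goods. As in \citet{yan}, enumerate the $O(m^d)$ faces cut out of their positive multiplier space by the hyperplanes $\alpha_iv_{ij}=\alpha_{i'}v_{i'j}$. A face fixes the order of their bids, and so supplies $H_j$, $w_j$ and $r_j$ for every remaining good. If $d=1$, take any other listed buyer as $r_j$.

Write \eqref{eq:lp} with $j$ ranging over all $m$ goods. Unlisted buyers bid zero on the added goods, so the proof of Lemma~\ref{lem:lp} shows that these systems capture exactly the pairs $(h,p)$ of SPPEs. We maximize revenue over polynomially many linear programs of polynomial size.
\end{proof}

\section{Conclusion}
For a fixed number $c$ of goods, we reduced the exponent for computing an exact SPPE from $2c+\omega$ to $\max\{1,c-3\}$. For $c\ge4$ this exponent is optimal for listing the equilibrium highest-bid vectors as a union of polytopes.

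The cost of finding a single equilibrium is not settled. Theorem~\ref{thm:hard} gives conditional evidence against an exponent of order $c^{1-\delta}$, but it leaves room for an exponent such as $c/2$. By Theorem~\ref{thm:count}, an algorithm that fast could not list all equilibria when $c$ is large. Does one exist?

\end{document}
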